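# Ordinally Unbiased Approximation in Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficient solutions do not change when each criterion is replaced by an increasing function of itself. We ask how accurately the nondominated set above a reference point can be approximated by a rule with the same invariance. With two criteria such a rule cannot converge. For compact problems with $n\ge3$ criteria we construct one that selects at most $k$ nondominated points and has additive error at most $\omega(8k^{-1/(n-1)})$ in every scale at once. Here $\omega$ is the modulus of continuity of the trade-offs in the scale in which the error is measured. It tends to zero exactly when all weakly nondominated points are nondominated. The bound is optimal up to a factor depending on $n$, for every prescribed modulus that is at least $\min\{1,4n\delta\}$. For convex problems whose modulus satisfies a Dini condition, the optimal rate of the gauge error is $k^{-1/(n-1)}$. If such a problem is also smooth, the rate $k^{-2/(n-1)}$ is attained.

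**Keywords:** multicriteria programs, nondominated set, approximation, ordinal invariance, convergence rate

## 1 Introduction

The scale of a criterion is often a matter of convention. Noise is reported as a power or in decibels, and the value a decision maker attaches to it may be yet another increasing function of either. These choices do not affect which solutions are efficient. They do affect which solutions an approximation algorithm presents, and how good the presented set is.

In this paper, approximations are developed that do not depend on such choices, and their best possible accuracy is determined. We first review the related literature and then describe the results.

Klamroth *et al.* (2002) let the current approximation define the distance function that measures its own error. The resulting algorithms are unaffected by linear scalings of the criteria, and are called unbiased. In the nonconvex case they work with dominating cones and with local nadir and utopia points. All of these are preserved even by nonlinear increasing transformations, whereas the search along the diagonal of a box and the distance function are not. This suggests asking whether the remaining dependence on the scale can be removed, and at what loss of accuracy.

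In a fixed scale, a grid argument as in Papadimitriou and Yannakakis (2000) gives the error $O(k^{-1/(n-1)})$ with $k$ points and $n$ criteria. For convex sets, taking convex hulls improves this to $O(k^{-2/(n-1)})$ (Bronshteyn and Ivanov, 1975). Neither guarantee survives a change of scale. Vermetten and Rook (2026) observe the effect of such changes on evolutionary algorithms. Binois *et al.* (2020) obtain an invariant compromise solution by passing to ranks, but it depends on a probability distribution on the decision space.

The closest earlier work is in bargaining theory. Shapley (1969) showed that two players have no nontrivial solution that is invariant under increasing transformations. For three players there is the Shapley-Shubik solution (Shubik, 1982), which Safra and Samet (2004) and Samet and Safra (2005) extend to more players. Sprumont (2000) constructs normal forms of Pareto surfaces under such transformations. The difference between two and three criteria is therefore known. To our knowledge, these works give no bound on the number of invariantly chosen points needed to represent the whole surface to a given accuracy.

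We determine this number. Call a rule *ordinal* if it commutes with all increasing rescalings of the criteria, and let $n\ge3$.

1. An explicit ordinal rule has additive error at most $\omega(8k^{-1/(n-1)})$ on every compact problem, where $\omega$ is the trade-off modulus of the problem (Theorem 3.5). The rule does not know $\omega$.
2. Consider the problems with $\omega\le\Omega$, for any modulus $\Omega(\delta)\ge\min\{1,4n\delta\}$. On this class no ordinal rule is better by more than a factor depending on $n$ (Corollary 3.8).
3. On the convex problems of this class, the best gauge error of an ordinal rule has the order $k^{-1/(n-1)}$, provided that $\int_0^1\Omega(\tau)\,d\tau/\tau<\infty$. For smooth problems among them our rule attains $O(k^{-2/(n-1)})$ (Section 4).

The construction measures an interval of one criterion by stepping it off along a second criterion while a third serves as a balance. This device is the standard sequence of conjoint measurement (Krantz *et al.*, 1971) and is also familiar from web geometry (Blaschke and Bol, 1938). We need none of the consistency conditions under which it yields an additive scale. They are replaced by a counting argument, Lemma 3.3, which is a discrete analogue of the length-area inequality of conformal geometry.

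Section 2 contains the definitions. General problems are treated in Section 3 and convex problems in Section 4. Section 5 concludes the paper.

## 2 Problem Formulation

For $u,w\in\mathbb R^n$, $n\ge 2$, we write $u\leqq w$ if $u_i\le w_i$ for all $i$, and $u<w$ if all these inequalities are strict. The nonnegative and nonpositive orthants are $\mathbb R^n_\geqq$ and $\mathbb R^n_\leqq$. The unit vectors are $e^1,\dots,e^n$, their sum is $\mathbf 1$, and $|I|$ is the length of an interval $I$.

Consider the program

$$\max\ \{z=(f_1(x),\dots,f_n(x))\ :\ x\in X\},$$

where $Z=f(X)$ is compact. A reference point is given and is taken as the origin. We assume that the maximum of each criterion over $Z\cap\mathbb R^n_\geqq$ is positive, normalize it to $1$, and work with

$$D=(Z+\mathbb R^n_\leqq)\cap\mathbb R^n_\geqq .$$

Thus a *problem* is a compact set $D\subseteq[0,1]^n$ that contains $e^1,\dots,e^n$ and such that $0\leqq u\leqq z\in D$ implies $u\in D$. An example is the simplex $\Delta=\{z\geqq0:\sum_i z_i\le1\}$.

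A point $z\in D$ is *nondominated* if no other $u\in D$ satisfies $u\geqq z$, and *weakly nondominated* if no $u\in D$ satisfies $u>z$. The nondominated points of $D$ belong to $Z$, and every point of $D$ lies below one of them.

**Definition 2.1** A *rescaling* is a map $\varphi(z)=(\varphi_1(z_1),\dots,\varphi_n(z_n))$ in which each $\varphi_i$ is an increasing homeomorphism of $[0,1]$, extended by $\varphi_i(t)=t$ for $t\ge1$. A rule that assigns a nonempty finite set $S(D)\subseteq D$ to each problem is *ordinal* if $S(\varphi(D))=\varphi(S(D))$ for all $D$ and $\varphi$.

The *additive error* of a nonempty finite set $S\subseteq D$ is

$$\varepsilon(S,D)=\max_{z\in D}\ \min_{s\in S}\ \max_i\,(z_i-s_i).$$

Let $B(S)=(S+\mathbb R^n_\leqq)\cap\mathbb R^n_\geqq$. The distance functions of Klamroth *et al.* (2002) for nonconvex and for convex problems lead to the *gauge errors*

$$\begin{aligned}\Gamma(S,D)&=\inf\{\lambda\ge0: D\subseteq(1+\lambda)B(S)\},\\ \Gamma_c(S,D)&=\inf\{\lambda\ge0: D\subseteq(1+\lambda)\operatorname{conv}B(S)\}.\end{aligned}$$

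For $z\geqq0$ let

$$F_i(z)=\max\{u_i\ :\ u\in D,\ u_j\ge z_j\ \ \forall j\ne i\},\qquad\max\emptyset:=0 .$$

This is the value of an $\epsilon$-constraint problem. For $z\in D$, the vector $(F_1(z),\dots,F_n(z))$ is the local utopia point of $z$. The function $F_i$ is nonincreasing and does not depend on $z_i$. Under a rescaling it transforms as

$$F_i^{\varphi(D)}(\varphi(z))=\varphi_i\big(F_i^D(z)\big).\tag{1}$$

**Definition 2.2**

(1) The *trade-off modulus* of $D$ is
$$\omega_D(\delta)=\max_i\ \sup_{z\geqq0}\ \big(F_i(z)-F_i(z+\delta\mathbf 1)\big).$$
The problem is *regular* if $\omega_D(\delta)\to0$ as $\delta\to0$. It has *trade-offs bounded by $M$* if $\omega_D(\delta)\le M\delta$ for all $\delta$.

(2) A *modulus* is a nondecreasing function $\Omega:(0,\infty)\to(0,1]$ such that $\Omega(\delta)/\delta$ is nonincreasing.

(3) An interval $[a,b]\subseteq[0,1]$ of criterion $i$ *pays* $\delta>0$ if every $z\in D$ with $z_i=b$ stays in $D$ when $z_i$ is lowered to $a$ and all other components are raised by $\delta$.

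Note that $\omega_D\le1$ and that $\omega_D(\delta)=1$ for $\delta>1$, so that $M\ge1$.

**Lemma 2.3** Every interval of length greater than $\omega_D(\delta)$ pays $\delta$. Moreover, $D$ is regular if and only if all its weakly nondominated points are nondominated.

*Proof.* If $z\in D$, $z_i=b$ and $b-a>\omega_D(\delta)$, then $F_i(z+\delta\mathbf 1)\ge b-\omega_D(\delta)>a\ge0$. This proves the first claim.

Let $D$ be regular and $0\leqq z\leqq u\in D$ with $z_i<u_i$. The interval $[(z_i+u_i)/2,u_i]$ pays some $\delta>0$, so $z$ is not weakly nondominated.

If $D$ is not regular, there are $i$, $t>0$, $\delta_r\to0$ and $z^r\in D$ with $F_i(z^r+\delta_r\mathbf 1)<z^r_i-t$. We may assume $z^r\to z$. The point $z-te^i\in D$ is dominated by $z$. It is weakly nondominated, since any $u\in D$ with $u>z-te^i$ would give $F_i(z^r+\delta_r\mathbf 1)\ge u_i>z_i^r-t$ for large $r$. $\square$

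**Lemma 2.4** Let $h=\varepsilon(S,D)$. Then $h\le\Gamma(S,D)$, and the following holds.

(i) If the trade-offs are bounded by $M$ and $2(M+1)^2h\le1$, then $\Gamma(S,D)\le2(M+1)^2h$.

(ii) If $S$ contains $e^1,\dots,e^n$, then $\Gamma_c(S,D)\le nh$.

*Proof.* The first claim follows from $(1+\lambda)s\leqq s+\lambda\mathbf 1$.

(i) Let $z$ be nondominated with largest component $z_i$. Then $z_i=F_i(z)\ge1-Mz_i$, so $z_i\ge1/(M+1)$. Since $F_i(z+h\mathbf 1)\ge z_i-Mh>0$, some $s\in S$ satisfies $s_j\ge z_j$ for $j\ne i$ and
$$s_i\ge z_i-(M+1)h\ge\big(1-(M+1)^2h\big)z_i .$$
Now use $1/(1-x)\le1+2x$ for $0\le x\le1/2$.

(ii) Each $z\in D$ lies below a point $s+nh(\mathbf 1/n)\in(1+nh)\operatorname{conv}B(S)$, and this set is closed downwards in $\mathbb R^n_\geqq$. $\square$

The following version of Shapley's argument shows what has to be excluded.

**Example 2.5** The convex problem
$$D=\Big\{z\in[0,1]^n: z_1^{\,n-1}\le\prod_{j\ge2}(1-z_j)\Big\}$$
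is mapped onto itself by $\varphi_1(t)=t^2$ and $\varphi_j(t)=1-(1-t)^2$, $j\ge2$. For an ordinal rule, $S(D)$ is finite and invariant under $\varphi$. Hence each $s\in S(D)$ has $s_1=0$ or equals $e^1$. Since $\mathbf 1/2\in D$, the additive error is at least $1/2$.

For $n=2$ this problem is $\Delta$, so no ordinal rule converges even on a linear bicriteria problem. For $n\ge3$ the problem is not regular.

## 3 Approximation in the General Case

From now on let $n\ge3$. Unless stated otherwise, $D$ is an arbitrary problem.

### 3.1 Comparing Intervals without a Scale

Intervals $[c_1,d_1],\dots,[c_q,d_q]$ in $[0,1]$ are called *successive* if $c_1\le d_1\le c_2\le\dots\le c_q\le d_q$.

**Definition 3.1** Let $i,j,l$ be distinct. For intervals $I=[a,b]$ of criterion $i$ and $J=[c,d]$ of criterion $j$, write $I\preceq_lJ$ if

$$be^i+ce^j\in D\qquad\text{and}\qquad F_l(ae^i+de^j)\le F_l(be^i+ce^j).$$

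For an integer $q\ge1$, the interval $I$ is *$q$-fine* if, for some $j$ and $l$, there are $q$ successive intervals $J$ of criterion $j$ with $I\preceq_lJ$. Otherwise it is *$q$-coarse*.

Thus $I\preceq_lJ$ says that criterion $l$ gains nothing when $I$ is given up in exchange for $J$. By (1), these notions are preserved by rescalings. Single points are $q$-fine, as $J=[0,0]$ shows. Subintervals of $q$-fine intervals are $q$-fine because $F_l$ is monotone.

**Lemma 3.2** Let $I$, $J$ and $l$ be as in Definition 3.1.

(i) If $I\preceq_lJ$, then $I$ pays no $\delta\ge|J|$. In particular, a $q$-fine interval does not pay $1/q$ and has length at most $\omega_D(1/q)$.

(ii) If $ae^i+de^j\in D$ and $J$ pays some $\delta\ge|I|$, then $I\preceq_lJ$.

*Proof.* (i) Let $w=F_l(be^i+ce^j)$, so that $be^i+ce^j+we^l\in D$. If $I$ paid $\delta\ge|J|$, we would get $F_l(ae^i+de^j)\ge w+\delta>w$. For the second sentence, note that one of $q$ successive intervals has length at most $1/q$, and use Lemma 2.3.

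(ii) Let $w=F_l(ae^i+de^j)$. Giving up $J$ at the point $ae^i+de^j+we^l\in D$ shows that $be^i+ce^j+we^l\in D$. $\square$

A fine interval is therefore short in every scale in which the problem has a small modulus. It remains to bound the number of fine intervals that are needed. We do not attempt this for each criterion separately. The next lemma shows that two criteria cannot both need many intervals at the same feasible point.

**Lemma 3.3** Let $z\in D$ and $i\ne j$. Suppose that $[0,z_i]$ contains $m$ successive $q$-coarse intervals of criterion $i$, and that $[0,z_j]$ contains $m$ successive $q$-coarse intervals of criterion $j$. Then $m\le2q-2$.

*Proof.* Fix a third index $l$. Take $I=[a,b]$ from the first family and $J=[c,d]$ from the second. Both $be^i+ce^j$ and $ae^i+de^j$ lie below $z$ and hence in $D$. Comparing the values of $F_l$ at these two points gives $I\preceq_lJ$ or $J\preceq_lI$.

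By coarseness, each $I$ belongs to at most $q-1$ pairs of the first kind, and each $J$ to at most $q-1$ pairs of the second kind. Hence $m^2\le2m(q-1)$. $\square$

### 3.2 Inner and Outer Approximation

One exceptional criterion does no harm, since it can serve as the objective of an $\epsilon$-constraint problem.

A *grid* $G$ for $D$ consists of finite sets of levels $G_1,\dots,G_n\subseteq[0,1]$, each containing $0$, such that every $z\in D$ satisfies $z_i>\max G_i$ for at most one $i$. Its *mesh* is the largest distance between neighbouring levels of one criterion.

For each $l$ and each $y\in D$ with $y_l=0$ and $y_i\in G_i$ for $i\ne l$, solve

$$\begin{array}{ll}\operatorname{lex\,max}&(z_l,z_1,\dots,z_n)\\ \text{s.t.}&z\in D,\ z\geqq y.\end{array}\tag{2}$$

Let $S(G)$ be the set of the solutions, all of which are nondominated.

**Lemma 3.4** The set $S(G)$ has at most $n\max_i|G_i|^{n-1}$ points, and $\varepsilon(S(G),D)$ is at most the mesh of $G$.

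*Proof.* The count is clear. Given $z\in D$, choose $l$ such that $z_i\le\max G_i$ for all $i\ne l$. Round these components down to levels $y_i$ and put $y_l=0$. The solution $s$ of (2) satisfies $s_l\ge z_l$ and $s_i\ge y_i$ for $i\neq l$. $\square$

The same data give an outer approximation. Keep the component $s_l=F_l(y)$ and replace each $y_i$, $i\neq l$, by the next level, if there is one. By the proof, every $z\in D$ lies below one of the resulting vectors.

**Theorem 3.5** For every integer $q\ge1$ there is an ordinal rule $S_q$ that selects at most $n(2q)^{n-1}$ nondominated points and satisfies

$$\varepsilon\big(\varphi(S_q(D)),\varphi(D)\big)\le\omega_{\varphi(D)}(1/q)\tag{3}$$

for every problem $D$ and every rescaling $\varphi$. Consequently, for every $k\ge1$ there is an ordinal rule with at most $k$ nondominated points and additive error at most $\omega_D(8k^{-1/(n-1)})$.

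*Proof.* For each criterion $i$ define a nondecreasing sequence by $g_i^0=0$ and

$$g_i^{r+1}=\inf\Big(\{1\}\cup\{b:\ [a,b]\text{ is $q$-coarse for some }a>g_i^r\}\Big).\tag{4}$$

Let $G_i=\{g_i^0,\dots,g_i^{2q-1}\}$. Every closed subinterval of $(g_i^r,g_i^{r+1})$ is $q$-fine. Hence $g_i^{r+1}-g_i^r\le\omega_D(1/q)$ by Lemma 3.2.

Suppose that $g_i^r<x\le1$ with $r\ge1$. By (4) there is a $q$-coarse interval $[a,b]$ with $g_i^{r-1}<a\le b<x$. Repeating this step with $a$ in place of $x$, we find $r$ successive $q$-coarse intervals in $[0,x]$. For $r=2q-1$, Lemma 3.3 now shows that $G$ is a grid.

Put $S_q(D)=S(G)$. Both (4) and (2) commute with rescalings, so the rule is ordinal. Lemma 3.4, applied to $\varphi(D)$, gives the count and (3).

For $k\ge n2^{n-1}$ take $q=\lfloor\frac12(k/n)^{1/(n-1)}\rfloor$. Since $n^{1/(n-1)}\le2$, we have $q\ge\frac18k^{1/(n-1)}$. For smaller $k$ the asserted bound equals $1$, and the lexicographic maximum of $D$ suffices. $\square$

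For example, on $\Delta$ an interval $[a,b]$ is $q$-fine exactly if $b-a\le(1-a)/q$, and $g_i^r=1-(1-1/q)^r$.

### 3.3 Optimality of the Convergence Rate

If the scale is known, equidistant levels give the error $O(k^{-1/(n-1)})$ whatever the modulus is. We show that the modulus in (3) cannot be avoided by any set that has to serve all scales, however it is chosen.

**Lemma 3.6** Let $D$ have trade-offs bounded by $M$, let $S\subseteq D$ have at most $k$ points, and put
$$h=\frac{k^{-1/(n-1)}}{M(M+1)} .$$
Then there is a nondominated point $\bar z$ such that every $s\in S$ satisfies $s_i\le\bar z_i-h$ for some $i$.

*Proof.* The maximum defining $\varepsilon=\varepsilon(S,D)$ is attained at a nondominated point, so it suffices to show $\varepsilon\ge h$.

Take any $z_1,\dots,z_{n-1}\in[0,1/M)$ and put $z_n=F_n(z)$. Then $z_n>0$, so $z\in D$. Choose $s\in S$ with $s\geqq z-\varepsilon\mathbf 1$. If $s_i-z_i>M\varepsilon$ for some $i<n$, then $[z_i,s_i]$ pays some $\delta>\varepsilon$. Giving up this interval at $s$ contradicts $z_n=F_n(z)$.

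Hence $s_i-M\varepsilon\le z_i\le s_i+\varepsilon$ for all $i<n$. So $k$ cubes of side $(M+1)\varepsilon$ cover $[0,1/M)^{n-1}$, and comparing volumes gives $\varepsilon\ge h$. $\square$

**Theorem 3.7** Let $D$ have trade-offs bounded by $M$, and let $\Omega$ be a modulus with $\Omega(\delta)\ge\min\{1,4M\delta\}$. For every $S\subseteq D$ with at most $k$ points there is a rescaling $\varphi$ such that

$$\omega_{\varphi(D)}\le\Omega\qquad\text{and}\qquad\varepsilon(\varphi(S),\varphi(D))\ge\frac{\Omega(k^{-1/(n-1)})}{8M^3}.$$

*Proof.* Take $h$ and $\bar z$ from Lemma 3.6. Put $\delta_0=h/(2M)$ and $\eta=\Omega(\delta_0)/2\le1/2$. If $\bar z_i\ge h$, define on $[0,1]$

$$\varphi_i(t)=(1-\eta)\,t+\eta\min\Big\{1,\ \frac{\max\{0,\,t-\bar z_i+h\}}{h}\Big\}.$$

Otherwise let $\varphi_i(t)=t$. Every point of $\varphi(S)$ falls short of $\varphi(\bar z)$ by at least $\eta$ in some component. Since $\delta_0\ge k^{-1/(n-1)}/(4M^3)$, the properties of a modulus give the stated error.

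The inverse of each $\varphi_i$ is $2$-Lipschitz. Over an interval of length $t$, the function $\varphi_i$ increases by at most $t+\eta\min\{1,t/h\}$. By (1),

$$\omega_{\varphi(D)}(\delta)\le2M\delta+\eta\min\{1,\delta/\delta_0\}\le2M\delta+\tfrac12\Omega(\delta).$$

This is at most $\Omega(\delta)$ if $4M\delta\le1$. For larger $\delta$ we have $\Omega(\delta)=1$. $\square$

Taking $D=\Delta$, which has trade-offs bounded by $n-1$, we obtain the optimal rate.

**Corollary 3.8** Let $\Omega$ be a modulus with $\Omega(\delta)\ge\min\{1,4n\delta\}$. Let $E_k(\Omega)$ be the infimum, over all ordinal rules with at most $k$ points, of the worst additive error on the problems with $\omega_D\le\Omega$. Then

$$\frac{1}{8n^3}\,\Omega\big(k^{-1/(n-1)}\big)\ \le\ E_k(\Omega)\ \le\ 8\,\Omega\big(k^{-1/(n-1)}\big).$$

In particular, for trade-offs bounded by $M\ge4n$ the optimal error has the order $\min\{1,Mk^{-1/(n-1)}\}$. Invariance then costs a factor $M$ and leaves the exponent unchanged. By Lemma 2.4, the gauge error $\Gamma$ has the same order in $k$ for fixed $M$. For a Hölder modulus of exponent $\alpha$, the optimal additive error has the order $k^{-\alpha/(n-1)}$.

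### 3.4 Computing the Approximation

The infima in (4) need not be found exactly. The procedure in Figure 1 uses bisection in any convenient scale. Its output depends on that scale, but its guarantee holds in all scales.

> **Procedure: Ordinal Approximation**
>
> Read $q\ge2$;
> **for all** criteria $i$ **do**
> &emsp;$a:=0$; $G_i:=\{0\}$;
> &emsp;**repeat** $2q-1$ times
> &emsp;&emsp;$b^-:=a$; $b^+:=1$;
> &emsp;&emsp;**while** $[b^-,b^+]$ is $q$-coarse **do**
> &emsp;&emsp;&emsp;$b:=(b^-+b^+)/2$;
> &emsp;&emsp;&emsp;**if** $[a,b]$ is $q$-fine **then** $b^-:=b$ **else** $b^+:=b$
> &emsp;&emsp;**end while**
> &emsp;&emsp;Add $b^-$ and $b^+$ to $G_i$; $a:=b^+$
> &emsp;**end repeat**
> **end for**
> Solve the problems (2) and output $S(G)$

Figure 1: Pseudo code of the approximation algorithm

**Theorem 3.9** Let $D$ have trade-offs bounded by $M$. The procedure, which does not use $M$, finds a grid with fewer than $4q$ levels per criterion after $O(n^3q^2\log(Mq))$ evaluations of the functions $F_i$. Its output satisfies (3) for every rescaling $\varphi$.

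*Proof.* We first show how to test whether $I=[a,b]$ is $q$-fine. Fix $j$ and $l$. For $0\le c\le F_j(be^i)$ put

$$w=F_l(be^i+ce^j),\qquad T(c)=F_j(ae^i+we^l).$$

Then $T$ is nondecreasing, $T(c)\ge c$, and $ae^i+T(c)e^j+we^l\in D$. Every interval of positive length pays some $\delta>0$. Therefore $F_l(ae^i+de^j)$ exceeds $w$ for $d<T(c)$. It equals $w$ for $d=T(c)$, since an excess could be given up to raise criterion $j$ beyond $T(c)$.

So $T(c)$ is the least $d$ with $I\preceq_l[c,d]$. By induction, $j$ and $l$ show $I$ to be $q$-fine if and only if the numbers $c_1=0$, $c_{r+1}=T(c_r)$ satisfy $c_r\le F_j(be^i)$ for $r\le q$. One test thus takes $O(n^2q)$ evaluations.

Next we bound the number of bisections. If $[a,b]$ is $q$-fine, the first of the $q$ successive intervals has length at most $F_j(be^i)\le M(1-b)$. Lemmas 3.2(i) and 2.3 give

$$b-a\le M^2(1-b).\tag{5}$$

In particular, $[a,1]$ is coarse for $a<1$. In a round that starts with $a<1$, the interval $[a,b^-]$ is therefore always fine and $[a,b^+]$ is always coarse. By (5), $1-a\le2M^2(1-b^-)$.

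Giving up $[b^-,1]$ at $e^i$ shows that $F_j(b^-e^i)\ge(1-b^-)/M$. Divide $[0,F_j(b^-e^i)]$ into $q$ equal parts. Each part pays every $\delta<(1-b^-)/(M^2q)$. By Lemma 3.2(ii), the interval $[b^-,b^+]$ is fine once its length is below this number. After $r$ bisections its length is $2^{-r}(1-a)$, so the round ends at the latest when $2^r>2M^4q$. It ends with $b^+<1$, again by (5).

Finally, $[0,\max G_i]$ contains $2q-1$ successive coarse intervals, so $G$ is a grid by Lemma 3.3. All intervals between neighbouring levels are fine. Both properties are preserved by rescalings, and (3) follows from Lemmas 3.2 and 3.4. $\square$

Note that for $n=3$, $q=2$ and $a=0$, the borderline case $T(0)=F_j(be^i)$ of the test is the system of equations that defines the first step of the Shapley-Shubik solution.

## 4 Approximation in the $\mathbb R^n_\leqq$-Convex Case

If $Z$ is $\mathbb R^n_\leqq$-convex, then $D$ is convex and contains $\Delta$. Its trade-offs may still be unbounded. For the nonnegative part of the Euclidean ball, $\omega_D(\delta)$ has the order $\sqrt\delta$. We show that for convex problems the loss caused by such a modulus can be avoided.

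Fix a modulus $\Omega$ that satisfies the Dini condition

$$W:=\int_0^1\frac{\Omega(\tau)}{\tau}\,d\tau<\infty .\tag{6}$$

Let $D$ be convex with $\omega_D\le A\Omega$ for some $A>0$. By (6), $\Omega(\delta)\to0$ as $\delta\to0$. So we can choose $\kappa(t)\in(0,1]$, depending only on $t$, $A$ and $\Omega$, with $A\Omega(\kappa(t))<t$. Every interval of length at least $t$ then pays $\kappa(t)$. Put $\mu(\beta)=\frac\beta2\,\kappa(\beta/2)$.

### 4.1 Refining the Grid

**Lemma 4.1** Let $0<\beta\le1$, let $Q\ge1$ be an integer, and let $I=[a,b]$ with $a<b$.

(i) If $b\ge\beta$, then $I$ pays $\kappa(\beta)|I|$. If in addition $I$ is $Q$-fine, then $|I|\le1/(\kappa(\beta)Q)$.

(ii) If $b\le1-\beta$ and $|I|\le\mu(\beta)/Q$, then $I$ is $Q$-fine.

*Proof.* (i) The interval $[0,b]$ pays $\kappa(\beta)$. By convexity, $I$ pays $\kappa(\beta)|I|/b\ge\kappa(\beta)|I|$. Now apply Lemma 3.2(i).

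(ii) Divide the interval $[\beta/2,\beta]$ of another criterion into $Q$ equal parts. By (i), each part pays $\mu(\beta)/Q$. Since $\Delta\subseteq D$ and $a+\beta\le1$, Lemma 3.2(ii) applies to each of them. $\square$

By part (i), the levels (4) already have spacing $O(1/q)$ away from zero. Near zero we add further levels, which are carried over from the middle range of another criterion.

**Theorem 4.2** Let $\Omega$ satisfy (6). For every $q\ge1$ there is an ordinal rule $S_q'$, depending only on $n$, $q$ and $\Omega$, that selects at most $n(3q)^{n-1}$ nondominated points and satisfies (3). For every convex $D$ with $\omega_D\le A\Omega$ it also satisfies

$$\varepsilon(S'_q(D),D)\le\frac Cq,\qquad\Gamma_c(S'_q(D),D)\le\frac{nC}q,$$

where $C$ depends only on $A$ and $\Omega$.

*Proof.* Choose $0=\tau_0<\dots<\tau_q=1$ such that $\Omega(\tau)/\tau$ has the integral $W/q$ over each $[\tau_r,\tau_{r+1}]$. Put $\sigma_r=\tau_{r+1}-\tau_r$ and $Q_r=\lceil1/\sigma_r\rceil$, so that $\sigma_r/2\le1/Q_r\le\sigma_r$.

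Fix a criterion $i$, and let $j<l$ be the two smallest other indices. Define levels of criterion $j$ by

$$y_0=\sup\{b:[0,b]\text{ is $2$-fine}\},\qquad y_{r+1}=\inf\{a:[a,y_r]\text{ is $Q_r$-fine}\},$$

and carry them over to criterion $i$ by

$$w=F_l(y_0e^j),\qquad x_r=F_i(y_re^j+we^l).$$

Enlarge the set $G_i$ of Theorem 3.5 by those of $x_1,\dots,x_q$ that do not exceed $\max G_i$. Doing so for every $i$ gives a grid $G'$, and we put $S_q'(D)=S(G')$. This rule is defined for all problems, is ordinal, and satisfies (3).

Now let $D$ be convex with $\omega_D\le A\Omega$. By regularity, the problems (2) with $y=0$ have the solutions $e^1,\dots,e^n$. By Lemmas 3.4 and 2.4(ii), it suffices to show that $G'$ has mesh at most $C/q$.

*Step 1: $y_0$ is bounded away from $0$ and $1$.* Lemma 4.1(ii) gives $y_0\ge\mu(1/2)/2$. For the upper bound, let $[0,b]$ be $2$-fine, as shown by intervals $[c_1,d_1]$ and $[c_2,d_2]$ of a criterion $j'$ and a third index $l'$. Then $be^j+c_2e^{j'}\in D$ and

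$$F_{l'}(be^j+c_1e^{j'})\ge F_{l'}(d_1e^{j'})\ge1-d_1\ge1-c_2 .$$

Hence $D$ contains a point with $j$th component $b$ and another component of at least $1/2$. Giving up that component shows that $b\le1-\kappa(1/2)$. Thus $2\beta\le y_0\le1-\beta$ for some $\beta>0$ depending only on $A$ and $\Omega$.

*Step 2: the levels $y_r$ follow the numbers $\tau_r$.* Put $u_r=y_0-y_r$ and $\rho=\mu(\beta)/2\le\beta/4$. Let $m$ be the first index with $y_m<\beta$, or $m=q$ if there is none. For $r<m$ we have $\beta\le y_r\le1-\beta$, and Lemma 4.1 gives

$$\rho\,\sigma_r\le u_{r+1}-u_r\le\sigma_r/\kappa(\beta).$$

Hence $u_r\ge\rho\tau_r$ for $r\le m$. Also $u_m\ge\rho$, because either $m=q$ or $u_m>\beta$.

*Step 3: the levels $x_r$ are closely spaced.* The function $H(u)=F_i((y_0-u)e^j+we^l)$ is concave and nondecreasing on $[0,y_0]$, and $x_r=H(u_r)$. We have $H(0)=0$, since otherwise giving up $[0,H(0)]$ would contradict the definition of $w$. Consequently $H(u)\le\omega_D(u)\le A\Omega(u)$.

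For $r<m$, concavity, Step 2 and the two monotonicity properties of $\Omega$ give

$$x_{r+1}-x_r\le\frac{H(u_{r+1})}{u_{r+1}}\,(u_{r+1}-u_r)\le\frac{A\,\Omega(\tau_{r+1})}{\rho\,\tau_{r+1}}\cdot\frac{\sigma_r}{\kappa(\beta)}\le\frac{AW}{\rho\,\kappa(\beta)\,q}.\tag{7}$$

Moreover, $[y_m,y_0]$ pays $\kappa(\rho)$, so $x_m\ge\kappa(\rho)$.

*Step 4: the mesh.* Let $a<b$ be neighbouring levels in $G_i'$. If $b\le\kappa(\rho)$, then $[a,b]\subseteq[x_r,x_{r+1}]$ for some $r<m$, and (7) applies. If $b>\kappa(\rho)$, recall that all closed subintervals of $(a,b)$ are $q$-fine. Lemma 4.1(i) then gives $b-a\le1/(\kappa(\kappa(\rho))\,q)$. $\square$

The choice $\Omega(\delta)=(1+\frac12\log(1/\delta))^{-2}$ for $\delta\le1$ gives a single rule with the error $O(k^{-1/(n-1)})$ on every convex problem with a Hölder modulus. This includes all regular convex semialgebraic problems, since their modulus is a semialgebraic function that tends to zero.

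### 4.2 Convergence Rate for Smooth and for Polyhedral Problems

**Theorem 4.3** Let $\Omega$ satisfy (6) and let $D$ be convex with $\omega_D\le A\Omega$. Suppose that for every $l$ and every $\theta>0$ the function $F_l$ has a Lipschitz gradient on $\{z\geqq0:F_l(z)\ge\theta\}$. Then

$$\Gamma_c(S_q'(D),D)=O(q^{-2})=O\big(k^{-2/(n-1)}\big),\qquad k=n(3q)^{n-1},$$

with a constant depending on $D$ and $\Omega$.

*Proof.* By (4) and Lemma 4.1(ii), $g_i^{r+1}\ge\min\{1/2,\ g_i^r+\mu(1/2)/q\}$. Hence $\max G'_i\ge\mu(1/2)$.

Let $\theta=\min\{\mu(1/2),1/n\}$ and let $z$ be nondominated. If some component of $z$ exceeds its largest level, let $l$ be its index. Otherwise let $z_l$ be the largest component, which is at least $1/n$ because $\mathbf 1/n\in D$. In both cases $z_l\ge\theta$, and the remaining components lie in a cell of the grid with sides at most $C/q$.

For large $q$ we have $F_l\ge\theta/2$ on this cell. Write $(z_i)_{i\ne l}$ as a convex combination $\sum_y\lambda_y\,y$ of its corners. In the Taylor expansion at $z$ the linear terms cancel, so

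$$\sum_y\lambda_yF_l(y)\ge z_l-C'q^{-2}$$

with $C'$ independent of $z$ and $q$. Each corner $y$, completed by the $l$th component $F_l(y)$, lies in $B=B(S'_q(D))$. Thus $z\leqq p+C'q^{-2}e^l$ for some $p\in\operatorname{conv}B$. Since $e^l\in B$, we get $z\in(1+C'q^{-2})\operatorname{conv}B$. $\square$

The theorem applies to the Euclidean ball, for which the exponent $2/(n-1)$ cannot be improved even in a fixed scale (see Gruber, 1993). For polytopes the situation is different, because a rescaling can place a vertex at any nondominated point of $\Delta$.

**Theorem 4.4** Let $S\subseteq\Delta$ have at most $k$ points.

(i) There is a rescaling $\varphi$ such that $\varphi(\Delta)$ is a convex polytope with trade-offs bounded by $4n$ and
$$\Gamma_c(\varphi(S),\varphi(\Delta))\ge\frac{k^{-1/(n-1)}}{2n^2}.$$

(ii) There is a rescaling $\varphi$ such that $\varphi(\Delta)$ is convex and regular and $\Gamma_c(\varphi(S),\varphi(\Delta))\ge2/5$.

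*Proof.* (i) Take $\bar z$ and $h\ge k^{-1/(n-1)}/n^2$ from Lemma 3.6, and put on $[0,1]$

$$\varphi_i(t)=\frac{t+\min\{t,\bar z_i\}}{1+\bar z_i}.$$

These functions are concave and piecewise linear, with slopes in $[1/2,2]$. Hence $\varphi(\Delta)=\{x\in[0,1]^n:\sum_i\varphi_i^{-1}(x_i)\le1\}$ is a convex polytope. By (1), its trade-offs are bounded by $4(n-1)$.

The linear function $\sum_i(1+\bar z_i)x_i$ equals $2$ at $\varphi(\bar z)$. At $\varphi(s)$, $s\in S$, its value is $\sum_is_i+\sum_i\min\{s_i,\bar z_i\}\le2-h$. So $\Gamma_c\ge h/2$.

(ii) For $p\ge1$ put $\varphi_1(t)=(1-(1-t)^{2/p})^{1/2}$ and $\varphi_j(t)=t^{1/p}$ for $j\ge2$. Then

$$\varphi(\Delta)=\{x\geqq0:\ x_1^2+\|(x_2,\dots,x_n)\|_p^2\le1\}$$

is convex, and it is regular by Lemma 2.3. As $p\to\infty$, we have $\varphi_1(s_1)\to0$ for every $s\in S\setminus\{e^1\}$. So $x_1+x_2\le1+o(1)$ on $\varphi(S)$, whereas $x_1+x_2$ attains $\sqrt2>7/5$ on $\varphi(\Delta)$. $\square$

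Theorems 4.2 and 4.4(i) together determine the rate.

**Corollary 4.5** Let $\Omega$ be a modulus that satisfies (6) and $\Omega(\delta)\ge\min\{1,4n\delta\}$. On the convex problems with $\omega_D\le\Omega$, the best worst-case gauge error $\Gamma_c$ of an ordinal rule with at most $k$ points has the order $k^{-1/(n-1)}$ as $k\to\infty$.

By Theorem 4.4(ii), some condition on the modulus is needed for uniform convergence.

## 5 Conclusions

With three or more criteria, the nondominated set of a regular problem can be approximated without choosing a scale for any criterion. One set of points then serves all scales, and its error in each of them is governed by the trade-off modulus in that scale. For bounded trade-offs, invariance leaves the order of the additive error unchanged. For convex problems under a Dini condition, it halves the worst-case exponent of the gauge error, but it keeps the full exponent on smooth problems.

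For problems that are not regular, the bound (3) remains valid but does not tend to zero. Example 2.5 shows that convergence can then be impossible. It would be of interest to find explicit ordinal rules for those nonregular problems that still admit one. We also do not know the weakest condition that can replace (6), or the exact dependence on $n$ in Corollary 3.8.
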